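# A bias-corrected regression Monte Carlo algorithm with the exact minimax rate for pricing American options

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the continuation values of an American option in discrete time from $n$ independent paths of a $d$-dimensional Markov process. For bounded processes and Sobolev smoothness $k$, Kohler obtained a squared $L_2$ error of order $(\log n/n)^{2k/(2k+d)}$ at every date. We determine the exact minimax rate at every date, allowing unbounded processes and a smoothness $k_t$ that depends on the date. With $\beta_t=2k_t/(2k_t+d)$, the rate at date $t$ is
$$n^{-\beta_t}+\max_{s>t}\,(n\log n)^{-\beta_s}.$$
It is attained by an estimate that does not know the smoothness. In particular, for any fixed number of exercise dates, the price can be estimated at a faster rate than the continuation values from which it is computed. No density or margin condition is needed.

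*AMS classification:* Primary 91G60, 60G40; secondary 62G08, 62C20, 65C05.

*Key words and phrases:* American options, bias correction, minimax rate of convergence, nonparametric regression, nonsmooth functionals, optimal stopping.

## 1 Introduction

The holder of a Bermudan option, that is, an American option in discrete time, may exercise it at one of the dates $0,1,\dots,T$. Its price is
$$V_0=\sup_\tau \mathbf E\{f_\tau(X_\tau)\},$$
where $X_0,\dots,X_T$ is an $\mathbb R^d$-valued Markov process, $f_t\ge0$ is the discounted payoff, and $\tau$ ranges over the stopping times with values in $\{0,\dots,T\}$. A standard example is a put on a basket of $d$ stocks, with $X_t$ the vector of log-prices.

The price equals $\mathbf E\,v_0(X_0)$, where the values $v_t$ and the continuation values $q_t$ are given by
$$q_T=0,\qquad v_t=\max\{f_t,q_t\},\qquad q_t(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\}.\tag{1}$$
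The conditional expectation is defined for every $x$ by the transition kernel. We also use (1) as the definition of $q_t$ for payoffs of arbitrary sign. Regression based Monte Carlo methods, such as those of Tsitsiklis and Van Roy (1999) and Longstaff and Schwartz (2001), estimate $q_{T-1},\dots,q_0$ in turn from simulated paths.

Kohler (2006, Theorem 2) used smoothing splines for this purpose. Suppose that the process and the payoffs are bounded, and that each $q_t$ has squared Sobolev seminorm of order $k>d/2$ at most $C$. His estimates, which depend on neither $k$ nor $C$, then satisfy
$$\int|q_{n,t}-q_t|^2\,d\mathbf P_{X_t}=O_{\mathbf P}\big(\rho(k,n/\log n)\big),\qquad\text{where}\quad \rho(k,y)=C^{\frac d{2k+d}}\,y^{-\frac{2k}{2k+d}}.\tag{2}$$
The optimal rate for a single regression problem is $\rho(k,n)$ (Stone (1982)). This does not determine the optimal rate for the recursion (1). The proof of (2) charges date $t$ with the full regression error of every later date, and it is not clear whether this is necessary. The question matters most for the price: if $X_0$ is deterministic, the whole nonparametric error at date 0 is inherited.

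We show that it is not necessary, and we find the exact amount that must be inherited. If $q_s$ has smoothness $k_s$, then date $t$ contributes $\rho(k_t,n)$ to its own minimax error, and each later date $s$ contributes $\rho(k_s,n\log n)$. Under the assumptions of (2), the logarithm therefore disappears at all dates. For the price, the effective sample size improves from $n/\log n$ to $n\log n$. We also replace boundedness of the process by a polynomial tail condition.

The inherited error is mainly a bias caused by the kink of the maximum in (1). A single kink can be treated by polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999). Here the kinks are nested, and the degrees of composed polynomials multiply. Our main tool, Lemmas 1 and 2, avoids this loss. We expand the unknown coefficients into noisy digits and approximate the whole recursion by one polynomial in these digits. It has high degree in the coarse digits and low degree in the fine ones. Each additional date then costs only a constant factor.

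Section 2 defines the estimates and states the results. Section 3 contains the proofs.

## 2 Main results

### 2.1 Penalized piecewise polynomial regression

Fix $A,L>0$, $B\ge1$ and an integer $K>d/2$. The state space $\mathcal X$ is either $[-A,A]^d$ or $\mathbb R^d$. It is partitioned into *tiles* $U=[-A,A]^d+2Aj$, $j\in\mathbb Z^d$, and we put $\langle U\rangle=1+\|j\|_\infty$. In the bounded case there is only one tile. Common faces of cubes are always assigned so that partitions result. Let
$$\gamma=\frac d{2(2K+d)^2},\qquad\alpha=\frac\gamma{4(K+d)},\qquad p=d+\frac1\alpha,\qquad h=n^{-\alpha}.$$
In the construction and the proofs we rescale so that $A=1/2$ and $L=1$. We write $[u]=\max\{-1,\min\{1,u\}\}$, and $|Q|$ for the volume of a cube $Q$. Let $\Omega$ be the union of the tiles with $\langle U\rangle\le1/h$.

The payoffs are known. The data are $n$ independent copies $(X_{i,0},\dots,X_{i,T})$ of the process. From them we form disjoint blocks
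$$I_0,\dots,I_{T-1},\quad I^{\rm part},\quad I^{\rm reg},\quad I^{(0)},I^{(1)},I^{(2)},\quad I^{\rm test},$$
each of size $m=\lfloor n/(T+6)\rfloor$. Let $\mu_s=\mathbf P_{X_s}$, and let $\check\mu_s$ and $\hat\mu_s$ be its empirical versions on $I^{\rm part}$ and $I^{\rm reg}$.

For $s<T$ and real $N\in[n^\gamma,n^{1-\gamma}]$ we define a partition $\mathcal P_{s,N}$ of $\Omega$. For a tile $U\subseteq\Omega$ and a cube $Q\subseteq U$ put
$$N_U=N\langle U\rangle^{-d-1},\qquad\nu_U(Q)=|Q|+\check\mu_s(Q)/\check\mu_s(U)\qquad(0/0=0).$$
Starting from $U$, split a cube $Q$ into its $2^d$ dyadic children whenever
$$\nu_U(Q)\,|Q|^{1/d}>N_U^{-1-1/d}.\tag{3}$$
The cubes that remain form $\mathcal P_{s,N}$. These partitions become finer as $N$ increases.

Let $\mathcal V_{s,N}$ consist of the functions that vanish outside $\Omega$ and are polynomials of total degree less than $K$ on each cube of $\mathcal P_{s,N}$. Each cube contributes $D=\binom{d+K-1}d$ dimensions. For $\lambda>0$ we equip $\mathcal V_{s,N}$ with the inner product whose norm is
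$$\|g\|_{s,N,\lambda}^2=\int g^2\,d\hat\mu_s+\lambda\sum_{Q\in\mathcal P_{s,N}}\frac1{|Q|}\int_Qg^2\,dx.\tag{4}$$
We write $\|g\|_s$ when $(N,\lambda)$ is understood. Put $\lambda_0=1/(nh)$. A pair $(N,\lambda)$ is *admissible* if $n^\gamma\le N\le n^{1-\gamma}$ and $\lambda_0\le\lambda\le\lambda_0\log n$.

### 2.2 Bias-corrected estimates for pricing American options

*A pilot estimate.* The pilot cells are the set $\mathcal X\setminus\Omega$ and the dyadic cubes in $\Omega$ whose side length lies in $(h^3/2,h^3]$. Put $\bar q_T=0$ and $\bar v_s=\max\{f_s,\bar q_s\}$. For $s<T$, the value of $\bar q_s$ on a pilot cell is the average of $\bar v_{s+1}(X_{i,s+1})$ over those $i\in I_s$ for which $X_{i,s}$ lies in the cell. An empty average is zero. Set
$$\phi_s(x,u)=\max\{f_s(x),\bar q_s(x)+u\}-\bar v_s(x),\qquad R_{i,s}=\bar v_{s+1}(X_{i,s+1})-\bar q_s(X_{i,s}).$$

*A recursion for the correction.* Fix an admissible pair. Let $(\psi_z)_{z\in Z_s}$ be an orthonormal basis of $\mathcal V_{s,N}$ for (4), each element of which is supported on one cube. Let $Z$ be the disjoint union of $Z_0,\dots,Z_{T-1}$. For $\theta\in\mathbb R^Z$ put $g_T^\theta=0$, and define backwards in $s$
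$$\begin{aligned}
F_z(\theta)&=\theta_z+\frac1{\sqrt m}\sum_{i\in I^{\rm reg}}\psi_z(X_{i,s})\,\phi_{s+1}\big(X_{i,s+1},g^\theta_{s+1}(X_{i,s+1})\big)\qquad(z\in Z_s),\\
g_s^\theta&=\frac1{\sqrt m}\sum_{z\in Z_s}F_z(\theta)\,\psi_z .
\end{aligned}\tag{5}$$
We have three independent estimates of the appropriate input, namely
$$\theta^{(l)}_z=\frac1{\sqrt m}\sum_{i\in I^{(l)}}\psi_z(X_{i,s})\,R_{i,s}\qquad(z\in Z_s,\ l=0,1,2).$$
Formula (11) below turns them into a bias-corrected vector $\hat F\in\mathbb R^Z$. We use that formula with the largest integer $J$ such that $\exp(c_14^J)\le h^{-1/4}$. Here $c_1$ is the constant of Lemma 2 for $\sigma=\max\{\sqrt{32TD},\,TD^T\}$.

*Projection.* Fix $t<T$, and let $\mathcal N_n$ be the set of powers of two in $[n^{2\gamma},n^{1-\gamma}]$. For $N\in\mathcal N_n$ put
$$N'=N/\log n,\qquad N''=Nn^{-\gamma},\qquad\varepsilon(N)=\frac N{n\log n}.$$
With the pair $(N,\lambda_0)$, compute $\hat g=m^{-1/2}\sum_{z\in Z_t}\hat F_z\psi_z$. With the pair $(N',\lambda_0\log n)$, compute the uncorrected function $g'=g_t^{\theta^{(0)}}$. Let $\Pi$ be the orthogonal projection, for $\|\cdot\|_{t,N,\lambda_0}$, onto the subspace $\mathcal W=\mathcal V_{t,N''}+\mathbb Rg'$ of $\mathcal V_{t,N}$. Define
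$$\hat q_{t,N}=[\bar q_t+\Pi\hat g].$$

*Choice of $N$.* Let $\|\cdot\|_{\rm test}$ be the empirical $L_2$ norm on the points $X_{i,t}$, $i\in I^{\rm test}$. With the constant $c_2$ from (22), let $\hat N$ be the smallest $N\in\mathcal N_n$ such that
$$\|\hat q_{t,N}-\hat q_{t,N_1}\|_{\rm test}^2\le8c_2\,\varepsilon(N_1)\qquad\text{for all }N_1\in\mathcal N_n\text{ with }N_1\ge N.\tag{6}$$
Our estimate is $q_{n,t}=\hat q_{t,\hat N}$. For the finitely many $n$ for which the construction is undefined, put $q_{n,t}=0$.

### 2.3 Rate of convergence of the estimates

Let $W^k(U)$ be the $L_2$ Sobolev space of order $k$ on a cube $U$, and let
$$J_k^2(g;U)=\sum_{i_1,\dots,i_k=1}^d\int_U|\partial_{i_1}\cdots\partial_{i_k}g|^2\,dx.$$
Let $C>0$, and let $\mathbf k=(k_0,\dots,k_{T-1})$ consist of integers in $(d/2,K]$. We denote by $\mathcal M(\mathbf k,C)$ the class of all $\mathcal X$-valued Markov processes, together with measurable payoffs $|f_t|\le L$, such that for every $t<T$ the function $q_t$ is continuous and
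$$q_t\in W^{k_t}(U),\qquad J_{k_t}^2(q_t;U)\le C,\qquad\mathbf P\{X_t\in U\}\le B\langle U\rangle^{-p}\qquad\text{for every tile }U.\tag{7}$$
The last condition holds automatically if $\mathcal X=[-A,A]^d$. With $\rho$ as in (2) and an empty maximum equal to zero, put
$$r_{n,t}=\max\Big\{\rho(k_t,n),\ \max_{t<s<T}\rho(k_s,n\log n)\Big\}.$$

**Theorem 1** *There is a constant $c^*$, depending only on $A,B,d,K,L,T$, such that for all $\mathbf k$, all $C>0$ and all $t\in\{0,\dots,T-1\}$,*
$$\sup_{\mathcal M(\mathbf k,C)}\mathbf P\Big\{\int|q_{n,t}-q_t|^2\,d\mathbf P_{X_t}>c^*\,r_{n,t}\Big\}\to0\qquad(n\to\infty).$$

The estimates depend on neither $\mathbf k$ nor $C$. The next theorem shows that knowing both would not improve the rate.

**Theorem 2** *There is a constant $c_*>0$, depending only on $A,d,K,L$, such that for all $\mathbf k$, all $C>0$ and all $t\in\{0,\dots,T-1\}$,*
$$\liminf_{n\to\infty}\ \inf_{\hat q}\ \sup_{\mathcal M(\mathbf k,C)}\mathbf P\Big\{\int|\hat q-q_t|^2\,d\mathbf P_{X_t}\ge c_*\,r_{n,t}\Big\}\ge\frac17.$$
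*The infimum is over all estimates based on the payoffs and $n$ independent paths.*

For the price we obtain the following.

**Corollary 1** *Let $T\ge2$ and $d/2<k<K$. Consider the models with $X_0=0$ and $0\le f_t\le L$ whose continuation values at the dates $1,\dots,T-1$ are continuous and satisfy (7) with $k_t=k$. Uniformly over these models, the estimate $\hat V_n=\max\{f_0(0),q_{n,0}(0)\}$ satisfies*
$$\mathbf P\Big\{|\hat V_n-V_0|^2>c^*\,C^{\frac d{2k+d}}\,(n\log n)^{-\frac{2k}{2k+d}}\Big\}\to0.$$
*This rate is minimax optimal in the sense of Theorem 2.*

To see this, replace the first transition kernel by its value at the starting point. The law of the paths does not change and $q_0$ becomes constant, so Theorem 1 applies with $k_0=K$. The lower bound is the second step of Section 3.4 with $t=0$ and $s=1$. The condition $k<K$ is no restriction, since $K$ may be increased.

**Remark 1.** For $\mathcal X=[-A,A]^d$ and $k_t\equiv k$, our assumptions are those of (2). Theorem 1 improves (2) by the factor $(\log n)^{2k/(2k+d)}$ at every date. Corollary 1 improves it by the square of this factor for the price. No further improvement in the order in $n$ or $C$ is possible.

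**Remark 2.** The tail condition in (7) holds for some $B$ whenever all $X_t$ have finite $p$-th moments. The theorem therefore applies, without truncation of the process, to the log-prices in a nondegenerate Black–Scholes model with bounded payoffs. There each $q_t$ is a Gaussian convolution of a bounded function, so (7) holds for every $k_t$ with a suitable $C$.

**Remark 3.** The price is strictly easier to estimate than a good exercise rule. In the setting of Corollary 1, every rule computed from the data loses at least a constant times $\sqrt{\rho(k,n)}$ in value, with probability at least $1/7$, in some model. This is shown in the first step of Section 3.4. Hence the value of an estimated rule cannot attain the rate of Corollary 1.

**Remark 4.** The number of dates is fixed, and our constants grow quickly with it. We do not claim that the estimate is numerically competitive, or that smoothing splines themselves attain $r_{n,t}$.

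### 2.4 Discussion of related results

Besides Kohler (2006), error bounds for regression based Monte Carlo methods were proved by Egloff (2005), Egloff, Kohler and Todorovic (2007), Kohler, Krzyżak and Todorovic (2010) and Zanger (2013, 2020). Della Vecchia and Filipović (2025) obtain bounds without logarithms for kernel ridge regression, using results of Steinwart, Hush and Scovel (2009). In view of the last two papers, the rate $\rho(k,n)$ for a bounded process and a common smoothness is to be expected, and it is not our main point.

All these analyses accumulate the regression errors of the later dates. Over Sobolev balls, such a bound cannot charge date $s$ less than $\rho(k_s,n)$. To our knowledge, Theorem 1 is the first result to go below this level without further assumptions on the model.

Faster rates are known under other hypotheses. Belomestny (2011) obtains them for estimated exercise rules under a margin condition, and proves lower bounds for such rules. If the simulation can be restarted from any state already visited, nested multilevel methods apply, see Syed and Wang (2023). Our theorems concern independent paths, as does (2).

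The closest statistical results concern the $L_1$ norm of a signal in Gaussian white noise. Lepski, Nemirovski and Spokoiny (1999) discovered that it can be estimated with effective sample size $n\log n$. Han, Jiao and Mukherjee (2020), building on Cai and Low (2011), proved a matching lower bound over Besov balls and constructed adaptive estimates. That problem corresponds to Corollary 1 with $T=2$, $d=1$, a known uniform design and Gaussian noise. Our contribution is to keep the full gain through any fixed number of nested maxima, with unknown transitions, arbitrary state distributions and a function as the target.

Several ingredients are borrowed. Our lower bound adapts the moment matching method of these three papers. In particular, the use of priors with a small moment to handle an integral smoothness constraint is due to Han, Jiao and Mukherjee. Bias removal by imaginary noise appears in Stefanski (1989) and in Lepski, Nemirovski and Spokoiny (1999). The allocation of degrees in Lemma 1 resembles the allocation of samples in multilevel Monte Carlo (Giles (2008)). The partitions (3) follow Birman and Solomyak (1967), and (6) is the method of Lepski (1991).

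## 3 Proofs

The letter $c$ denotes positive constants that may change from line to line. In Section 3.1 they depend only on $T$ and $\sigma$, and afterwards only on $A,B,d,K,L,T$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm.

### 3.1 Estimation of iterated Lipschitz functionals

Let $Z$ be a finite set. We consider pairs $(G,\pi)$ with $G:\mathbb R^Z\to\mathbb R$ and $\pi\in[0,\infty)^Z$. A pair of depth 0 consists of a coordinate function $\theta\mapsto\theta_z$ and the $z$-th unit vector. The depth increases by one when we form
$$\Big(\sum_iw_iG_i,\ \sum_i|w_i|\pi_i\Big)\qquad\text{or}\qquad(\phi\circ G,\ \pi),$$
where the sum is finite, the $w_i$ are real and $\phi:\mathbb R\to\mathbb R$ is 1-Lipschitz. By induction, every such pair satisfies
$$|G(\theta)-G(\theta')|\le\sum_z\pi_z|\theta_z-\theta'_z|.\tag{8}$$

Fix an integer $J\ge1$ and a base point $\theta^{(0)}\in\mathbb R^Z$. Put $\tau=2^J$ and $r_j=3^{J-j}/\tau$ for $0\le j\le J$. For an array of *digits* $b=(b_{z,j})\in[-1,1]^{Z\times\{1,\dots,J\}}$ let
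$$y_z(b)=\theta_z^{(0)}+2\sum_{j=1}^Jr_jb_{z,j}.$$
The variable $b_{z,j}$ has *weight* $4^j$. The weight of a monomial is the sum of the weights of its factors, counted with multiplicity.

For a polynomial $H$ in the digits, let $\|H\|$ be the sum of the absolute values of its coefficients. Let $\|H\|_z$ be the same sum restricted to the monomials containing at least one of $b_{z,1},\dots,b_{z,J}$. Then
$$\|HH'\|\le\|H\|\,\|H'\|,\qquad\|HH'\|_z\le\|H\|_z\|H'\|+\|H\|\,\|H'\|_z.\tag{9}$$

**Lemma 1** *There is a constant $c_0\ge1$, depending only on $T$, with the following property. For every pair $(G,\pi)$ of depth at most $3T$ there are polynomials $H_0,\dots,H_J$ in the digits, with $H_0$ constant, such that for all $l$:*

1. *$|H_l(b)-G(y(b))|\le c_0|\pi|_1r_l$ for all arrays of digits $b$;*
2. *every monomial of $H_l$ has weight at most $c_04^l$;*
3. *$\|H_l\|_z\le\pi_z\,r_l\exp(c_04^l)$ for all $z\in Z$.*

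**Proof.** We use induction on the depth, allowing the constant to grow with the depth. For a coordinate function take $H_l=\theta_z^{(0)}+2\sum_{j\le l}r_jb_{z,j}$. The three assertions hold with constant 1, since $2\sum_{j>l}r_j\le r_l$ and $r_0=3^lr_l$. For a linear combination take the same combination of the polynomials. This leaves the constant unchanged.

Suppose now that the assertions hold for $(G,\pi)$ with a constant $a\ge1$, and consider $\phi\circ G$. If $\pi=0$, then $G$ is constant. Otherwise we may assume $|\pi|_1=1$, by dividing $G$, $\pi$ and the $H_l$ by $|\pi|_1$ and replacing $\phi(u)$ by $\phi(|\pi|_1u)/|\pi|_1$. Put
$$\Delta_j=\frac{H_j-H_{j-1}}{4ar_j}\qquad(1\le j\le J).$$
Since $r_j+r_{j-1}=4r_j$, we have $|\Delta_j(b)|\le1$ for all $b$, and
$$\|\Delta_j\|_z\le\pi_ze^{a4^j},\qquad\|\Delta_j\|\le|\Delta_j(0)|+\sum_z\|\Delta_j\|_z\le e^{2a4^j}.$$
Fix $l\ge1$. The function
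$$\Phi(x)=\phi\Big(H_0+4a\sum_{j=1}^lr_jx_j\Big)-\phi(H_0)\qquad(x\in[-1,1]^l)$$
is bounded by $2ar_0$ and has Lipschitz constant $4ar_j$ in $x_j$. Choose the degrees $M_j=\lceil(7/2)^{l-j}\rceil$. Because $3<7/2<4$,
$$\sum_{j=1}^l\frac{r_j}{M_j}\le7r_l\qquad\text{and}\qquad\sum_{j=1}^lM_j4^j\le16\cdot4^l.\tag{10}$$

We use Jackson's theorem in the following form (see DeVore and Lorentz (1993), Chapter 7). For every $M\ge1$ there is a positive linear operator from $C[-1,1]$ to the polynomials of degree at most $M$ that preserves constants and approximates every 1-Lipschitz function uniformly within $c/M$, with an absolute constant $c$.

Apply these operators to $\Phi$, one variable at a time. They are contractions in the supremum norm. Hence the result is a polynomial $S$, of degree at most $M_j$ in $x_j$, with
$$|S|\le2ar_0\qquad\text{and}\qquad|S-\Phi|\le ca\sum_jr_j/M_j\le car_l\qquad\text{on }[-1,1]^l.$$
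The coefficients of $S$ in the tensor Chebyshev basis are bounded by $2^l\cdot2ar_0$. The absolute coefficients of the Chebyshev polynomial of degree $i$ sum to at most $3^i$. So the absolute monomial coefficients of $S$ sum to at most
$$2ar_0\prod_j\Big(2\sum_{i\le M_j}3^i\Big)\le2ar_0\,9^{\sum_jM_j}.$$

Put $H_0'=\phi(H_0)$ and $H_l'=\phi(H_0)+S(\Delta_1,\dots,\Delta_l)$. Since $\phi(H_0)+\Phi(\Delta_1,\dots,\Delta_l)=\phi(H_l)$, assertion 1 holds with constant $ca$. By (10), assertion 2 holds with constant $16a$. By (9) and (10),
$$\|H_l'\|_z\le2a3^lr_l\cdot9^{\sum_jM_j}\cdot\pi_z\Big(\sum_jM_j\Big)\exp\Big(2a\sum_jM_j4^j\Big)\le\pi_zr_l\exp(ca4^l).$$
This is assertion 3. □

We now define the bias-corrected estimate. Let $F=(F_x)_{x\in Z}$, where each $(F_x,\pi^x)$ has depth at most $3T$. Let $\Gamma$ be the matrix with rows $\pi^x$, and let $H^x$ be the polynomial $H_J$ constructed in Lemma 1 for $F_x$.

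Let $\eta_{z,j}$ be independent auxiliary random variables whose density $\varphi(u)$ is proportional to $(\sin(u/8)/u)^8$. They have a finite sixth moment. Moreover, $\varphi$ is entire and
$$|\varphi(u+\mathrm iv)|\le c\,e^{|v|}(1+|u|)^{-8}\qquad(u,v\in\mathbb R).$$
For $\theta\in\mathbb R^Z$ define digits $b(\theta,\eta)$ recursively by
$$y_{z,0}=\theta_z^{(0)},\qquad b_{z,j}=\Big[\frac{\theta_z+2^{-j}\eta_{z,j}-y_{z,j-1}}{2r_j}\Big],\qquad y_{z,j}=y_{z,j-1}+2r_jb_{z,j}.$$
Put $\tilde F_x(\theta)=\mathbf E_\eta H^x(b(\theta,\eta))$. We show below that $\tilde F_x$ extends to an entire function on $\mathbb C^Z$. The estimate is
$$\hat F=\operatorname{Re}\tilde F\Big(\frac{1+\mathrm i}2\,\theta^{(1)}+\frac{1-\mathrm i}2\,\theta^{(2)}\Big).\tag{11}$$

**Lemma 2** *Let $\sigma\ge1$, and let $\Gamma$ have operator norm at most $\sigma$. Let $\theta^{(0)},\theta^{(1)},\theta^{(2)}$ be independent copies of $\theta^*+\xi_1+\dots+\xi_m$, where the $\xi_i$ are i.i.d. centered random vectors with*
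$$|\xi_1|\le\kappa,\qquad m\,\mathbf E\Big(\sum_z|v_z|\,|\xi_{1,z}|\Big)^2\le\sigma^2|v|^2\quad(v\in\mathbb R^Z).\tag{12}$$
*Put $\bar F=\mathbf E\{\hat F\mid\theta^{(0)}\}$. There is a constant $c_1$, depending only on $T$ and $\sigma$, such that if $\kappa\,e^{c_1\tau^2}\le1$, then*

(a) $\mathbf P\{|\bar F-F(\theta^*)|^2>c_1\,\#Z/\tau^2\}\le c_1\tau^2e^{-\sqrt\tau}$;

(b) $\mathbf E\{\langle v,\hat F-\bar F\rangle^2\mid\theta^{(0)}\}\le e^{c_1\tau^2}|v|^2$ *for all $v\in\mathbb R^Z$ and all values of $\theta^{(0)}$;*

(c) $\mathbf P\{|F(\theta^{(0)})-F(\theta^*)|^2>c_1\,\#Z\}\le c_1/\#Z$.

**Proof.** We will use that
$$\mathbf Ee^{\langle v,\xi_1\rangle}\le1+\mathbf E\langle v,\xi_1\rangle^2\le e^{\sigma^2|v|^2/m}\qquad\text{if }\kappa|v|\le1,\tag{13}$$
and that $\sum_x|\pi^x|_1^2=|\Gamma(1,\dots,1)^\top|^2\le\sigma^2\,\#Z$.

*In the first step we compare $\tilde F(\theta^*)$ with $F(\theta^*)$.* Take $\theta=\theta^*$, fix $z$ and put $e_j=|y_{z,j}-\theta_z^*|$. The point $y_{z,j}$ is obtained by moving from $y_{z,j-1}$ towards $\theta^*_z+2^{-j}\eta_{z,j}$, until either this target is reached or the distance $2r_j$ is covered. Therefore
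$$e_j\le\max\{2^{-j}|\eta_{z,j}|,\ e_{j-1}-2r_j\}.$$
Since $2r_j=r_{j-1}-r_j$, it follows that
$$e_J-r_J\le\max\Big\{e_0-r_0,\ \max_{1\le j\le J}\big(2^{-j}|\eta_{z,j}|-r_j\big)\Big\}.$$
The sixth moment gives
$$\mathbf E_\eta\big(2^{-j}|\eta_{z,j}|-r_j\big)_+^2\le c\,2^{-6j}r_j^{-4}=c\,\tau^{-2}(64/81)^{J-j}.$$
Hence $\mathbf E_\eta e_J^2\le c\tau^{-2}+2(e_0-r_0)_+^2$. By (8) and assertion 1 of Lemma 1,
$$|\tilde F(\theta^*)-F(\theta^*)|^2\le c\,\frac{\#Z}{\tau^2}+c\sum_z\big(|\theta^{(0)}_z-\theta^*_z|-r_0\big)_+^2.\tag{14}$$
By (13) and $u_+^2\le2e^u$, each summand has expectation at most $ce^{-r_0}$. Also $r_0=(3/2)^J\ge\sqrt\tau$. By Markov's inequality, the right side of (14) is at most $c\,\#Z/\tau^2$ outside an event of probability $c\tau^2e^{-\sqrt\tau}$.

In the next three steps $\theta^{(0)}$ is fixed.

*In the second step we bound the analytic continuation of a monomial.* Let $\mathsf m$ be a monomial of weight at most $c_0\tau^2$. Let $S$ be the set of those $z$ that occur in it, and let $j(z)$ be the largest $j$ for which $b_{z,j}$ occurs. With $\omega_z=2^{j(z)+1}$ we have $\sum_{z\in S}\omega_z^2\le4c_0\tau^2$. The same bound then holds for $\#S$, for $\sum_{z\in S} j(z)$ and for $\sum_{z\in S}\omega_z$.

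The digit $b_{z,j}$ depends on $(\theta,\eta)$ only through the numbers $\theta_z+2^{-l}\eta_{z,l}$, $l\le j$. Therefore $G_{\mathsf m}(\theta)=\mathbf E_\eta\,\mathsf m(b(\theta,\eta))$ is a product over $z\in S$ of integrals
$$\int\chi_z(u_1,\dots,u_{j(z)})\prod_{l=1}^{j(z)}2^l\varphi\big(2^l(u_l-\theta_z)\big)\,du,$$
where $|\chi_z|\le1$ and $\chi_z$ does not depend on $\theta$. So $G_{\mathsf m}$ is entire, and
$$|G_{\mathsf m}(w)|\le e^{c\tau^2}\Lambda_{\mathsf m}(w),\qquad\text{where}\quad\Lambda_{\mathsf m}(w)=\exp\Big(\sum_{z\in S}\omega_z|\operatorname{Im}w_z|\Big).$$
By Cauchy's estimates on polydiscs of radius one, every partial derivative $\partial$ of order at most three satisfies
$$|\partial G_{\mathsf m}(w+w')|\le e^{c\tau^2}\Lambda_{\mathsf m}(w)\qquad(w,w'\in\mathbb C^Z,\ |w'|\le2).\tag{15}$$

Let $\xi_i'$ and $\xi_i''$ be the summands of $\theta^{(1)}$ and $\theta^{(2)}$, and put
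$$\zeta_i=\frac{1+\mathrm i}2\xi_i'+\frac{1-\mathrm i}2\xi_i'',\qquad\Theta_l=\theta^*+\zeta_1+\dots+\zeta_l.$$
Then $\hat F=\operatorname{Re}\tilde F(\Theta_m)$. The $\zeta_i$ satisfy (12) with $\sqrt2\kappa$ and $\sqrt2\sigma$ in place of $\kappa$ and $\sigma$, and $2\operatorname{Im}\zeta_i=\xi_i'-\xi_i''$.

Bound $\Lambda_{\mathsf m}^2$ by a sum over the $2^{\#S}$ choices of signs, and apply (13) with $v_z=\pm\omega_z$ on $S$ and $v_z=0$ elsewhere. This is allowed if $c_1$ is large. We obtain
$$\mathbf E\Lambda_{\mathsf m}(\Theta_l)^2\le2^{\#S}\exp\Big(2\sigma^2\sum_{z\in S}\omega_z^2\Big)\le e^{c\tau^2}\qquad(0\le l\le m).\tag{16}$$

*In the third step we prove (a).* We have $\mathbf E\zeta_{i,z}=0$. Since $(1+\mathrm i)^2+(1-\mathrm i)^2=0$, we also have $\mathbf E\,\zeta_{i,z}\zeta_{i,z'}=0$ for all $z,z'$. So in the Taylor expansion of $G_{\mathsf m}(\Theta_l)$ around $\Theta_{l-1}$, the terms of orders one and two have mean zero. By (15), (16) and (12),
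$$|\mathbf EG_{\mathsf m}(\Theta_l)-\mathbf EG_{\mathsf m}(\Theta_{l-1})|\le e^{c\tau^2}\,\mathbf E\Big(\sum_{z\in S}|\zeta_{l,z}|\Big)^3\le e^{c\tau^2}\frac\kappa m.$$
Sum over $l$ and over the nonconstant monomials of $H^x$, and use assertion 3 of Lemma 1. For large $c_1$ this gives
$$|\bar F_x-\tilde F_x(\theta^*)|\le\kappa\,e^{c\tau^2}|\pi^x|_1\le|\pi^x|_1/\tau.$$
Together with the first step, this proves (a).

*In the fourth step we prove (b).* Write $H^x=\sum_{\mathsf m}a_{x,\mathsf m}\mathsf m$. By (15),
$$\Big|\sum_xv_x\big(\tilde F_x(\Theta_m)-\tilde F_x(\Theta_{m-1})\big)\Big|\le\sum_zL_z|\zeta_{m,z}|,$$
where
$$L_z=e^{c\tau^2}\sum_x|v_x|\sum_{\mathsf m:\ z\text{ occurs in }\mathsf m}|a_{x,\mathsf m}|\,\Lambda_{\mathsf m}(\Theta_{m-1}).$$
The $L_z$ are independent of $\zeta_m$. By Minkowski's inequality, (16) and Lemma 1,
$$(\mathbf EL_z^2)^{1/2}\le e^{c\tau^2}\sum_x|v_x|\pi^x_z.$$
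The Efron–Stein inequality, symmetry in the $\zeta_i$, (12) and the bound on $\Gamma$ now give
$$\mathbf{Var}\langle v,\hat F\rangle\le m\,\mathbf E\Big(\sum_zL_z|\zeta_{m,z}|\Big)^2\le2\sigma^2\sum_z\mathbf EL_z^2\le e^{c\tau^2}|v|^2.$$

*In the last step we prove (c).* The covariance matrix $\Sigma$ of $\theta^{(0)}$ has operator norm at most $\sigma^2$. Thus $|\theta^{(0)}-\theta^*|^2$ has mean at most $\sigma^2\#Z$. Its variance is at most
$$m\mathbf E|\xi_1|^4+2\operatorname{tr}\Sigma^2\le(\kappa^2\sigma^2+2\sigma^4)\,\#Z.$$
Chebyshev's inequality and (8) finish the proof. □

### 3.2 Auxiliary results

In Lemmas 3 and 4 and in Section 3.3, the model belongs to $\mathcal M(\mathbf k,C)$, and $n$ exceeds a threshold that depends only on this class. Rescaling to $A=1/2$ and $L=1$ changes $C$ by at most a constant factor. We call an event *likely* if its probability is $1-o(1/\log n)$, uniformly over the class and over admissible pairs. Put
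$$\delta_s=q_s-\bar q_s,\qquad a_s(N)=CN^{-2k_s/d}.$$

We use two standard facts about Sobolev spaces of order $k\ge(d+1)/2$. First, $W^k$ on the unit cube embeds into the Hölder space of exponent $1/2$. Since $|q_s|\le1$, the oscillation of $q_s$ on a pilot cube is therefore at most $c(1+\sqrt C)h^{3/2}\le h$. Second, by the Bramble–Hilbert lemma and scaling, every cube $Q$ and every $g\in W^k(Q)$ satisfy
$$\inf_{\deg P<k}\ \sup_Q|g-P|^2\le c\,|Q|^{2k/d-1}J_k^2(g;Q).\tag{17}$$

**Lemma 3** *For every $s<T$ there is a union $\mathcal B_s\supseteq\mathcal X\setminus\Omega$ of pilot cells, depending on the data only through the pilot blocks, such that*
$$|\delta_s|\le(T+1)h\quad\text{outside }\mathcal B_s,\qquad\mathbf E\,\mu_s(\mathcal B_s)\le c\,h^2n^{\gamma-1}.$$

**Proof.** Let $\mathsf A_sg$ take the value $\mathbf E\{g(X_{s+1})\mid X_s\in Q\}$ on each pilot cell $Q$ of positive mass, and the value zero elsewhere. This is a positive contraction from $L_2(\mu_{s+1})$ to $L_2(\mu_s)$. Put $e_s=\bar q_s-\mathsf A_s\bar v_{s+1}$.

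Given the later pilot blocks and the number $n_Q$ of sample points in $Q$, the mean square of $e_s$ on $Q$ is at most $2/(n_Q+1)$. Moreover, $\mathbf E(n_Q+1)^{-1}\le1/(m\mu_s(Q))$. There are at most $ch^{-4d}$ cells, so $\mathbf E\int e_s^2d\mu_s\le ch^{-4d}/n$. By (7), $\mu_s(\mathcal X\setminus\Omega)\le ch^{p-d}=c/n$.

Define $u_T=0$ and
$$u_s=2\cdot\mathbf 1_{\mathcal X\setminus\Omega}+|e_s|+\mathsf A_su_{s+1}.$$
Then $u_s$ is constant on cells, and $\mathbf E\int u_s^2d\mu_s\le ch^{-4d}/n$. We have
$$\delta_s=(q_s-\mathsf A_sv_{s+1})+\mathsf A_s(v_{s+1}-\bar v_{s+1})-e_s,$$
and $\mathsf A_sv_{s+1}$ is the cellwise $\mu_s$-average of $q_s$. Backward induction gives $|\delta_s|\le(T-s)h+u_s$ on all cells of positive mass.

Let $\mathcal B_s$ be the union of the null cells and the cells on which $u_s>h$. Then $\mathbf E\mu_s(\mathcal B_s)\le ch^{-4d-2}/n$. This proves the claim, because $n^\gamma=h^{-4K-4d}$. □

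Let $\tilde q_{s,N}\in\mathcal V_{s,N}$ be a best uniform approximation of $q_s$ on each cube of $\mathcal P_{s,N}$. Let $\|\cdot\|_{s,*}$ be the norm (4) with $\mu_s$ in place of $\hat\mu_s$. Equivalence of norms for polynomials on a cube shows that
$$\sup|g|^2\le\frac c\lambda\min\{\|g\|_s^2,\|g\|_{s,*}^2\}\qquad(g\in\mathcal V_{s,N}).\tag{18}$$

**Lemma 4** *Let $(N,\lambda)$ be admissible and $s<T$.*

(a) *The partition $\mathcal P_{s,N}$ refines the pilot cubes, and $N\le\#\mathcal P_{s,N}\le cN$. If $n^\gamma\le N_1\le N$, each cube of $\mathcal P_{s,N_1}$ contains at most $cN/N_1$ cubes of $\mathcal P_{s,N}$.*

(b) *It is likely that $\int_\Omega|q_s-\tilde q_{s,N}|^2\,d(\mu_s+\hat\mu_s)\le c\,a_s(N)$.*

(c) *It is likely that $\frac12\|g\|_{s,*}^2\le\|g\|_s^2\le\frac32\|g\|_{s,*}^2$ for all $g\in\mathcal V_{s,N}$.*

**Proof.** (a) A cube $Q\subseteq U$ of the partition violates (3), so $|Q|\le1/N_U$. Since $N_U\ge n^\gamma h^{d+1}\ge2^dh^{-3d}$, it lies in a pilot cube. The central tile alone contains at least $N$ cubes.

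In $U$, at most $\min\{1/v,\ 2v^{1/d}N_U^{1+1/d}\}$ cubes of volume $v$ are split. The sum over all dyadic volumes is at most $cN_U$, and $\sum_UN_U\le cN$. Similarly, inside $Q_1\in\mathcal P_{s,N_1}$ at most $\min\{1/v,\ v^{1/d}(N/N_1)^{1+1/d}\}$ cubes of volume $v|Q_1|$ are split. These numbers sum to at most $cN/N_1$.

(b) All cubes of the partition have side length at least $n^{-3}$. There are only polynomially many such dyadic cubes in $\Omega$. By Bernstein's inequality, the following holds with probability at least $1-1/n$ for all of them: any two numbers $x,y$ among $\mu_s(Q)$, $\check\mu_s(Q)$, $\hat\mu_s(Q)$ satisfy $x\le c(y+\log n/n)$.

Write $k=k_s$, and let $Q\subseteq U$ belong to the partition. Since $2k-d\ge1$, the failure of (3) gives $\check\mu_s(Q)|Q|^{2k/d-1}\le\check\mu_s(U)N_U^{-2k/d}$. Hence
$$(\mu_s+\hat\mu_s)(Q)\,|Q|^{2k/d-1}\le c\Big(\langle U\rangle^{-p}+\frac{N\log n}n\Big)N_U^{-2k/d}.$$
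By (17), the integral in (b) is at most
$$c\,a_s(N)\sum_{U\subseteq\Omega}\big(\langle U\rangle^{-p}+n^{-\gamma}\log n\big)\langle U\rangle^{4K}.$$
The sum is bounded, because $p-4K>d$ and $n^{-\gamma}h^{-4K-d}=h^{3d}$.

(c) Condition on $I^{\rm part}$. Let $(\psi_z^*)$ be an orthonormal basis for $\|\cdot\|_{s,*}$, each element supported on one cube. By (18), both the supremum and the $\mu_s$-variance of $\psi_z^*\psi_{z'}^*$ are at most $c/\lambda$ in absolute value. Bernstein's inequality shows that
$$\Big|\int\psi_z^*\psi_{z'}^*\,d(\hat\mu_s-\mu_s)\Big|\le\frac1{2D}\qquad\text{for all }z,z',$$
outside an event of probability $cN\exp(-1/(ch))$. The matrix of these integrals is block diagonal with blocks of size $D$, so its norm is then at most $1/2$. □

The last lemma provides the priors for the lower bound.

**Lemma 5** *For every integer $M\ge2$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-M,M]$ whose moments agree up to order $2M$, and which satisfy, with an absolute constant $c$,*
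$$\int x^2\,d(\nu_0+\nu_1)\le c,\qquad\Big|\int x_+\,d(\nu_0-\nu_1)\Big|\ge\frac1c.$$

**Proof.** Let $\mathcal S=\{0,\pm1,\dots,\pm M,\pm\frac12,\pm\frac32\}$, and put
$$\omega(u)=u\prod_{x\in\mathcal S,\,x>0}\Big(1-\frac{u^2}{x^2}\Big),\qquad w_x=\frac1{\omega'(x)}\quad(x\in\mathcal S).$$
The weights $w_x$ are symmetric, and $w_0=1$. They are proportional to the weights of the divided difference on $\mathcal S$, so $\sum_xw_xx^l=0$ for $0\le l\le2M$.

At an integer $x\in\mathcal S$, the derivative of $u\prod_{j\le M}(1-u^2/j^2)$ has modulus $(M+x)!\,(M-x)!/M!^2\ge1$. The two remaining factors of $\omega$ give $|w_x|\le cx^{-4}$ for integers $x\ne0$. At the four half-integers, the products $\prod_{j\le M}(1-x^2/j^2)$ are nonzero and have a nonzero limit, so $|w_x|\le c$ there. Thus $\sum_x|w_x|(1+x^2)\le c$.

Evaluate the partial fraction expansion $1/\omega(v)=\sum_xw_x/(v-x)$ at $v=\mathrm iu$. By symmetry and $\sum_xw_x=0$,
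$$-\sum_xw_x\frac{x^2}{x^2+u^2}=\sum_xw_x\frac{u^2}{x^2+u^2}=\prod_{x\in\mathcal S,\,x>0}\Big(1+\frac{u^2}{x^2}\Big)^{-1}\ge e^{-7u^2}.$$
Since $|x|=\frac2\pi\int_0^\infty x^2/(x^2+u^2)\,du$, we get $-\sum_xw_x|x|\ge1/c$. The positive and negative parts of $w$ have the same total mass, which lies in $[1,c]$. Normalizing them gives $\nu_0$ and $\nu_1$. □

### 3.3 Proof of Theorem 1

The proof has five steps. In the first two, $(N,\lambda)$ is any admissible pair. Let $\mathcal D$ denote the data in the pilot blocks, in $I^{\rm part}$ and in $I^{\rm reg}$, and put
$$\theta^*=\mathbf E\{\theta^{(0)}\mid\mathcal D\},\qquad g^*_{s,N}=(\tilde q_{s,N}-\bar q_s)\,\mathbf 1_{\mathcal X\setminus\mathcal B_s}.$$
By Lemmas 3 and 4(a), $g^*_{s,N}\in\mathcal V_{s,N}$ and $|g^*_{s,N}|\le ch$.

Markov's inequality shows that a nonnegative random variable with mean at most $chN\log n/n$ is likely to be at most $\varepsilon(N)$. We call such variables *negligible*. By Lemma 3, $(\mu_s+\hat\mu_s)(\mathcal B_s)$ is negligible. So is the penalty in (4) for any function bounded by $ch$, since it is at most $c\lambda Nh^2$. By Lemma 4(b), it is therefore likely that
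$$\int|\delta_s-g^*_{s,N}|^2\,d(\mu_s+\hat\mu_s)\le c\,\big(a_s(N)+\varepsilon(N)\big).\tag{19}$$

*In the first step we show that it is likely that*
$$\|g_t^{\theta^*}-g^*_{t,N}\|_t^2\le c\Big(\sum_{s=t}^{T-1}a_s(N)+\varepsilon(N)\Big).\tag{20}$$
Write $g_s=g_s^{\theta^*}$ and $g_s^*=g^*_{s,N}$. Let $P$ denote integration over an independent path, and let $\hat P$ denote the average over $I^{\rm reg}$. Abbreviate $\phi_{s+1}(X_{s+1},g(X_{s+1}))$ by $\phi(g)$, and put $W_s=\delta_s(X_s)-\phi(\delta_{s+1})$.

We have $v_{s+1}(X_{s+1})=\bar v_{s+1}(X_{s+1})+\phi(\delta_{s+1})$. So by (1), the variables $W_s$ and $\bar v_{s+1}(X_{s+1})-\bar q_s(X_s)$ have the same conditional mean given $X_s$. For $u\in\mathcal V_{s,N}$, evaluated at $X_s$, definition (5) therefore gives
$$\langle g_s,u\rangle_s=P(uW_s)+\hat P(u\,\phi(g_{s+1})).$$
Consequently,
$$\begin{aligned}\langle g_s-g_s^*,u\rangle_s={}&(P-\hat P)(uW_s)+\hat P\big(u(\delta_s-g_s^*)\big)+\hat P\big(u(\phi(g_{s+1})-\phi(\delta_{s+1}))\big)\\&-\lambda\sum_Q\frac1{|Q|}\int_Qg_s^*u\,dx.\end{aligned}$$
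Take the supremum over $\|u\|_s\le1$, and use that $\phi_{s+1}(x,\cdot)$ is 1-Lipschitz. On the event of Lemma 4(c),
$$\begin{aligned}\|g_s-g_s^*\|_s\le{}&\|g_{s+1}-g_{s+1}^*\|_{s+1}+\|\delta_{s+1}-g^*_{s+1}\|_{L_2(\hat\mu_{s+1})}+\|\delta_s-g_s^*\|_{L_2(\hat\mu_s)}\\&+ch\sqrt{\lambda N}+\sqrt{2\,\Xi_s},\end{aligned}$$
where $\Xi_s=\sum_z\big((P-\hat P)(\psi_z^*W_s)\big)^2$. Terms with index $T$ are zero.

We have $|W_s|\le|\delta_s(X_s)|+|\delta_{s+1}(X_{s+1})|$. The function $\sum_z\psi_z^{*2}$ is bounded by $c/\lambda$, and its $\mu_s$-integral is at most $cN$. Neither $\psi_z^*$ nor the function $W_s$ depends on $I^{\rm reg}$. Hence, by Lemma 3,
$$\mathbf E\,\Xi_s\le\frac cm\Big(h^2N+\frac{h^2n^{\gamma-1}}\lambda\Big)\le\frac{c\,h^2N}n.$$
So $\Xi_s$ is negligible, and (20) follows from (19) by backward induction.

*In the second step we verify the assumptions of Lemma 2,* conditionally on $\mathcal D$ and on the events of Lemma 4(c).

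Each date in (5) adds a linear combination, a 1-Lipschitz function and another linear combination. So $F_z$ has depth at most $3T$. Let $\Psi_s$ be the matrix with entries $m^{-1/2}|\psi_z(X_{i,s})|$, $z\in Z_s$, $i\in I^{\rm reg}$. Its rows have norm at most one, and rows belonging to different cubes have disjoint supports. Thus $\Psi_s$ has norm at most $\sqrt D$.

By (5), $\Gamma=\mathrm{Id}+\mathsf M\Gamma$, where the only nonzero blocks of $\mathsf M$ are $\Psi_s\Psi_{s+1}^\top$, in position $(s,s+1)$. Hence $\Gamma=\sum_{l<T}\mathsf M^l$ has norm at most $TD^T$.

The vector $\theta^{(l)}$ is a sum of $m$ i.i.d. vectors $Y_i$ with entries $m^{-1/2}\psi_z(X_{i,s})R_{i,s}$. At most $TD$ entries of $Y_i$ are nonzero, and $|R_{i,s}|\le2$. By (18), $|Y_i|\le c(m\lambda)^{-1/2}\le c\sqrt h$. By Lemma 4(c), $m\mathbf EY_{i,z}^2\le8$. The Cauchy–Schwarz inequality gives
$$m\,\mathbf E\Big(\sum_z|v_z||Y_{i,z}|\Big)^2\le8TD\,|v|^2.$$
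Centering costs at most a factor 4. So (12) holds with $\kappa=c\sqrt h$ and the $\sigma$ of Section 2.2.

Finally, $N\le\#Z\le cN$. The choice of $J$ gives $e^{c_1\tau^2}\le h^{-1/4}$, hence $\kappa e^{c_1\tau^2}\le1$, and also $\tau^2\ge(\log n)/c$. In particular, the exceptional probabilities in Lemma 2 are $o(1/\log n)$.

*In the third step we show that for each $N\in\mathcal N_n$ it is likely that*
$$\int|\hat q_{t,N}-q_t|^2\,d\mu_t\le c\,\big(a(N)+\varepsilon(N)\big),\tag{21}$$
*where*
$$a(N)=\min\Big\{\sum_{s=t}^{T-1}a_s(N'),\ \ a_t(N'')+\sum_{s=t+1}^{T-1}a_s(N)\Big\}.$$
The function $a$ is decreasing, and $\sum_{s\ge t}a_s(N)\le a(N)$. In this step $\|\cdot\|=\|\cdot\|_{t,N,\lambda_0}$, and all bounds hold on likely events.

We first bound the distance from $g^*_{t,N}$ to $\mathcal W$. For $N_1\in\{N',N''\}$, inequality (19) and the negligibility of the penalty give
$$\|g^*_{t,N}-g^*_{t,N_1}\|^2\le c\,\big(a_t(N_1)+\varepsilon(N)\big).$$
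By Lemma 4(a) and equivalence of norms for polynomials on a cube, $\|g\|\le c\|g\|_{t,N',\lambda_0\log n}$ for all $g\in\mathcal V_{t,N'}$. Apply (20) and Lemma 2(c) to the pair $(N',\lambda_0\log n)$. Since $N'/n=\varepsilon(N)$, we obtain
$$\|g'-g^*_{t,N'}\|^2\le c\Big(\sum_{s\ge t}a_s(N')+\varepsilon(N)\Big).$$
Both $g'$ and $g^*_{t,N''}$ lie in $\mathcal W$. Therefore
$$\|g^*_{t,N}-\Pi g^*_{t,N}\|^2\le c\,\big(a(N)+\varepsilon(N)\big).$$

Next put $\bar g=m^{-1/2}\sum_{z\in Z_t}\bar F_z\psi_z$. By Lemma 2(a),
$$\|\bar g-g_t^{\theta^*}\|^2\le\frac{cN}{m\tau^2}\le c\,\varepsilon(N).$$
The space $\mathcal W$ has dimension at most $cNn^{-\gamma}$, and it is determined by $\mathcal D$ and the block $I^{(0)}$. Apply Lemma 2(b) to the elements of an orthonormal basis of $\mathcal W$. This gives
$$\mathbf E\big\{\|\Pi(\hat g-\bar g)\|^2\mid\mathcal D,I^{(0)}\big\}\le\frac{cNn^{-\gamma}h^{-1/4}}m\le\frac{c\,hN}n,$$
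so this term is negligible. Finally,
$$\|\Pi\hat g-g^*_{t,N}\|\le\|\Pi(\hat g-\bar g)\|+\|\bar g-g_t^{\theta^*}\|+\|g_t^{\theta^*}-g^*_{t,N}\|+\|\Pi g^*_{t,N}-g^*_{t,N}\|.$$
By the preceding bounds and (20), the square of the left side is at most $c(a(N)+\varepsilon(N))$. Now (21) follows from Lemma 4(c) and (19), because truncation does not increase the error.

*In the fourth step we analyze the choice of $N$.* Put $E_N=\int|\hat q_{t,N}-q_t|^2d\mu_t$ and $\hat E_N=\|\hat q_{t,N}-q_t\|^2_{\rm test}$. The functions $\hat q_{t,N}-q_t$ are bounded by 2 and independent of the test block. By Bernstein's inequality, it is likely that
$$\hat E_N\le2E_N+\varepsilon(N)\qquad\text{and}\qquad E_N\le2\hat E_N+\varepsilon(N).$$
The set $\mathcal N_n$ has $O(\log n)$ elements. So with probability tending to one, uniformly over the class, these inequalities and (21) hold for all $N\in\mathcal N_n$. On this event,
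$$\hat E_N\le c_2\,\big(a(N)+\varepsilon(N)\big)\qquad(N\in\mathcal N_n),\tag{22}$$
where $c_2$ depends only on $A,B,d,K,L,T$.

Suppose that $N^*\in\mathcal N_n$ satisfies $a(N^*)\le\varepsilon(N^*)$. Then $\hat E_N\le2c_2\varepsilon(N)$ for all $N\ge N^*$. Hence $N^*$ satisfies (6), and $\hat N\le N^*$. Applying (6) to $\hat N$ with $N_1=N^*$ gives $\hat E_{\hat N}\le18c_2\varepsilon(N^*)$. Therefore
$$E_{\hat N}\le(36c_2+1)\,\varepsilon(N^*).\tag{23}$$

*In the fifth step we choose $N^*$.* Let $N^*$ be the smallest power of two with $\varepsilon(N^*)\ge Tr_{n,t}$, so that $\varepsilon(N^*)\le2Tr_{n,t}$. Put $\beta_s=2k_s/(2k_s+d)$ and $\beta=\min_{s\ge t}\beta_s$. Then $N^*=n^{1-\beta+o(1)}$ and $2\gamma<1-\beta<1-\gamma$. Thus $N^*\in\mathcal N_n$ for large $n$. Observe that
$$x\ge(Cy)^{1-\beta_s}=y\,\rho(k_s,y)\qquad\text{implies}\qquad a_s(x)\le\rho(k_s,y).$$

Suppose first that $k_t\le k_s$ for all $s>t$. Since $N^*/\log n\ge n\rho(k_t,n)$, we have
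$$a_s(N^*/\log n)\le a_t(N^*/\log n)\le r_{n,t}\qquad(s\ge t).$$

Suppose next that $k_s<k_t$ for some $s>t$. Then $\beta_t-\beta\ge2d/(2K+d)^2=4\gamma$. So $N^*n^{-\gamma}\ge(Cn)^{1-\beta_t}$ for large $n$, and $a_t(N^*n^{-\gamma})\le r_{n,t}$. For every $s>t$ we also have $N^*\ge n\log n\cdot\rho(k_s,n\log n)$, and hence $a_s(N^*)\le r_{n,t}$.

In both cases $a(N^*)\le Tr_{n,t}\le\varepsilon(N^*)$. The theorem now follows from (23). □

### 3.4 Proof of Theorem 2

It suffices to prove the bound separately for each term of the maximum defining $r_{n,t}$. Fix $s\in\{t,\dots,T-1\}$ and write $k=k_s$. Let $U_0=[-\frac12,\frac12]^d$, and let $x^\bullet\ne0$ be an interior point of $U_0$.

For a smooth function $g$ with $|g|\le1$ and support in the interior of $U_0$, consider the following model.

- $X_s$ is uniform on $U_0$, whatever the previous state.
- $X_{s+1}=x^\bullet$ with probability $(1+g(X_s))/2$, and $X_{s+1}=0$ otherwise.
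- At all other dates the state is 0.
- $f_s=1/2$, $f_{s+1}=\mathbf 1_{\{x^\bullet\}}$, and all other payoffs vanish.

Then
$$q_u=0\quad(u>s),\qquad q_s=\frac{1+g}2,\qquad q_u=\frac12+\frac12\int g_+\,dx\quad(u<s).$$
The data amount to the points $X_{i,s}$ together with signs $S_i\in\{-1,1\}$ of conditional mean $g(X_{i,s})$.

Fix a smooth nonzero function $\chi$ with $0\le\chi\le1$ and support in the interior of $U_0$. For $y\ge n$ divide $U_0$ into $N=\lfloor(Cy)^{1/(2k+d)}\rfloor^d$ equal cubes $Q_z$, and let $\chi_z$ be $\chi$ rescaled to $Q_z$. With a small constant $c_3\in(0,1/10]$, take
$$g=\epsilon\sum_{z=1}^N\vartheta_z\chi_z,\qquad\epsilon^2=\frac{c_3N}y.$$
For large $n$ we have $\epsilon^2\ge c_3\,\rho(k,y)/2$, and
$$J_k^2(q_s;U_0)\le c\,\epsilon^2N^{2k/d}\cdot\frac1N\sum_z\vartheta_z^2\le c\,c_3\,C\cdot\frac1N\sum_z\vartheta_z^2.\tag{24}$$
Here and below, the constants depend only on $d$ and $K$.

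*In the first step we take $s=t$ and $y=n$.* Let the $\vartheta_z$ be independent uniform signs. By (24), all resulting models lie in $\mathcal M(\mathbf k,C)$ if $c_3$ is small.

Changing one sign changes the law of the data by at most $cn\epsilon^2/N=cc_3$ in Kullback–Leibler divergence. For small $c_3$, Pinsker's inequality shows that any guess of $\vartheta_z$ is wrong with probability at least $1/4$. Hence, with probability at least $1/7$, at least $N/8$ guesses are wrong.

Given an estimate $\hat q$, guess the sign for which $(1\pm\epsilon\chi_z)/2$ is closer to $\hat q$ in $L_2(Q_z)$. Each wrong guess contributes at least $\epsilon^2\int\chi^2dx/(4N)$ to the squared error. This proves the bound with $\rho(k_t,n)$.

For Remark 3 take $s=1$, and guess $\vartheta_z$ by the $\chi_z$-weighted majority of the rule's decisions on $Q_z$ at date 1. Each wrong guess then loses at least $\epsilon\int\chi\,dx/(4N)$ in value.

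*In the second step we take $s>t$ and $y=nM$, where $M=\lceil\log n\rceil$.* Under prior $j\in\{0,1\}$, let the $\vartheta_z$ be i.i.d. with the law $\nu_j$ of Lemma 5. Then $|g|\le\epsilon M\to0$, and $M^4/N\to0$. By Chebyshev's inequality and (24), for small $c_3$ the model lies in $\mathcal M(\mathbf k,C)$ with prior probability tending to one.

The function $q_t$ is the constant
$$\frac12+\frac\epsilon2\int\chi\,dx\cdot\frac1N\sum_z(\vartheta_z)_+.$$
By Chebyshev's inequality again, it differs from its prior mean by $o(\epsilon)$ in probability. By Lemma 5, the two prior means differ by at least $\epsilon/c$.

It remains to show that the two mixture laws of the data are asymptotically indistinguishable. Condition on the points $X_{i,s}$, and let $n_z$ of them lie in $Q_z$. Under either mixture, the sign vectors of different cubes are independent. With respect to uniform signs, the vector of cube $Q_z$ has density
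$$\ell_{j,z}=\int\prod_{i:\,X_{i,s}\in Q_z}\big(1+\epsilon\vartheta\chi_z(X_{i,s})S_i\big)\,\nu_j(d\vartheta).$$
Expand the product. The products of distinct sets of signs are orthonormal. The moments of $\nu_0$ and $\nu_1$ of order $l$ agree for $l\le2M$, and differ by at most $2M^l$ otherwise. Hence
$$\|\ell_{0,z}-\ell_{1,z}\|_2^2\le4\sum_{l>2M}\binom{n_z}l(\epsilon M)^{2l}.$$
We have $\mathbf E\binom{n_z}l\le(n/N)^l/l!$ and $(n/N)\epsilon^2M^2=c_3M$. So the expectation of the right side is at most
$$4\sum_{l>2M}\Big(\frac{e\,c_3M}l\Big)^l\le4\sum_{l>2M}7^{-l}\le7^{-2M}.$$
Summing the total variation distances over the cubes shows that the two mixtures are at distance at most $N7^{-M}$, which tends to zero.

Since $X_t=0$, the loss of an estimate $\hat q$ is $|\hat q(0)-q_t(0)|^2$. Test between the priors by choosing the prior mean nearer to $\hat q(0)$. The two error probabilities of any test sum to at least $1-o(1)$. So in some model of the class, $|\hat q(0)-q_t(0)|\ge\epsilon/c$ with probability at least $1/2-o(1)$. This proves the bound with $\rho(k_s,n\log n)$.

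For $t=0$ these models have $X_0=0$, nonnegative payoffs and $V_0=q_0(0)$. Thus they also give the lower bound in Corollary 1. □
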